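# The Sample Complexity of Tree-Structured Partitions for Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines how many samples are needed to estimate the mutual information as well as the best tree-structured partition with $k$ leaves approximates it. No assumption is placed on the dependence between the variables. The answer is governed by the freedom given to the splits. It is of order $k/\log k$ for the prunings of a dyadic tree with balanced marginals, of order $k$ for arbitrary thresholds on two scalar variables, and of order $k\log k$ for arbitrary halfspaces once one of the vectors has nine coordinates. In the first case fewer samples than leaves suffice, although the best tree is unknown. A single estimate satisfies an oracle inequality over all prunings, with leading constant one and a penalty of order $1/(n\log n)$ per leaf, and this order is optimal. The estimate never selects a tree.

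**Index Terms**

Mutual information, tree-structured partitions, oracle inequalities, sample complexity, polynomial approximation, runs statistics, minimax lower bounds.

## I. Introduction

Consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with joint law $P$, and put $d=p+q$. We wish to estimate the mutual information (MI)

$$I=I(X;Y)=D(P\,\|\,P_X\times P_Y)$$

from $n$ independent observations of $(X,Y)$. A finite partition $\pi$ into product cells $A=A_1\times A_2$ retains the information

$$I(\pi)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{P_X(A_1)P_Y(A_2)}\le I. \tag{1}$$

Without assumptions, no rate of convergence to $I$ is possible [2]. One can ask instead that an estimate do as well as the best partition in a rich family.

Darbellay and Vajda [3] proposed adaptive tree-structured partitions (TSP) for this problem, and Wang *et al.* [4] studied data-dependent partitions for the divergence. Silva and Narayanan [1] grow a tree whose cells have empirical mass at least $b_n$, and prune it by maximizing a penalized empirical MI. They prove that, with high probability,

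$$0\le I-\tilde I_n\le\min_T\{I-I(\pi_T)+2\phi_n(|T|)\}. \tag{2}$$

Their penalty $\phi_n(k)$ is at least of order $b_n^{-1}\sqrt{k\log n/n}$, and their trees have $o(n^{1/3})$ leaves. Gonzalez *et al.* [5] use a penalty of the same order to test independence.

Much more is known when a single product partition with $k$ cells is given in advance. The plug-in estimate then needs order $k$ samples [6], whereas the optimal number is of order $k/\log k$ [7]–[9]. Han *et al.* [10] obtained the same logarithmic gain for densities of known smoothness. These constructions fix the resolution beforehand. They do not extend by a union bound, since there are exponentially many trees with $k$ leaves, and a union bound over them costs at least order $k/n$.

### A. The Price of a Leaf

We ask for the smallest penalty with which any estimate can satisfy an inequality like (2), and for the resulting sample size. Theorem 1 gives the following orders at any fixed accuracy.

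| Family of trees with $k$ leaves | Samples necessary and sufficient |
|---|---|
| Prunings of a dyadic tree, balanced marginals, any dimension | $k/\log k$ |
| Arbitrary thresholds, $p=q=1$ | $k$ |
| Arbitrary halfspaces, $p\ge 9$ | $k\log k$ |

The first line says that searching over all prunings costs no more, in order, than estimating the information of one known product partition.

The idea is as follows. The information of a tree is a sum of non-negative gains $g_t$, one for each split. For every node we construct a statistic whose mean lies between $(g_t-C/(n\log n))_+$ and $g_t$, and we add these statistics over the whole tree. A useful node loses little. A useless node contributes a non-negative mean, so it need not be identified and removed.

Several tools come from earlier work. Chebyshev extrapolation of Poisson counts, and lower bounds by moment matching, follow [8], [11], [12]. Representations of the divergence as an integral of $\chi^2$-type quantities are known [13]. Section V reweights the runs statistic of [14], [15], in the spirit of the weighted nearest-neighbor estimates of [16]. Section VI uses the coding argument of Barron and Cover [17]. The possibility of evaluating a model class without learning a model appears, for other problems, in [18], [19].

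Section II states the main result, and Section III prepares two lemmas. Sections IV–VI prove the three upper bounds, and Section VII gives the lower bounds. Section VIII discusses what remains open. The lower bound constructions are in the appendices.

## II. Tree Families and the Main Result

A TSP is obtained from the whole space by finitely many splits. Each split divides one factor of a cell $U\times V$ in two. We write $\pi_T$ for the partition given by a tree $T$, $|T|$ for its number of leaves, and $T\ll\mathcal T$ when $T$ is a finite pruning of $\mathcal T$. Logarithms are natural, and constants $c,C$ may change from line to line.

Suppose that node $t$ splits $U$ into $U_0,U_1$. Put

$$\mu_i=P(U_i\times V),\quad a_i=P_X(U_i),\quad \mu=\mu_0+\mu_1,\quad a=a_0+a_1.$$

Splits of $V$ are treated symmetrically throughout. The *gain* of $t$ is

$$g_t=\sum_{i=0}^1\mu_i\log\frac{\mu_i/\mu}{a_i/a}\ge0,\qquad\text{and}\qquad I(\pi_T)=\sum_{t\text{ internal in }T}g_t. \tag{3}$$

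*Definition 1:* Fix one binary tree of subsets of the $X$-space and one of the $Y$-space. Let $\mathcal T$ be a possibly infinite tree in which each internal node $U\times V$ applies the next split of $U$ or of $V$, according to any fixed rule. We call $\mathcal T$ *$\beta$-balanced* if every marginal split gives each child at least a fraction $\beta$ of the marginal probability of its parent.

This condition concerns only the marginals. The joint law may be singular, and $I$ may be infinite.

We study three families of trees with at most $k$ leaves, each with a class of admissible laws.

- $\mathcal D_k$ consists of the prunings of the dyadic tree on $[0,1]^p\times[0,1]^q$. This tree splits $X$ and $Y$ alternately, halving the coordinates of each in cyclic order. A law is admissible if both marginal densities lie in $[1/2,2]$. The tree is then $1/5$-balanced.
- $\mathcal A_k$ consists of all trees with arbitrary thresholds, for $p=q=1$. Every law is admissible.
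- $\mathcal H_k$ consists of all trees whose splits are arbitrary halfspaces in $x$ or in $y$. Every law is admissible.

*Definition 2:* For a family $\mathcal G$, let $I_{\mathcal G}=\sup_{T\in\mathcal G}I(\pi_T)$. The *optimal penalty* $r_n(\mathcal G)$ is the infimum of the $r$ for which some estimate satisfies

$$I_{\mathcal G}-r\le\hat I_n\le I+r$$

with probability at least $2/3$ under every admissible law. The *sample complexity* $n_\epsilon(\mathcal G)$ is the least $n$ for which some estimate satisfies, in the same sense,

$$(1-\epsilon)I_{\mathcal G}-\epsilon\le\hat I_n\le I+\epsilon.$$

Estimates may be randomized. When $I_{\mathcal G}=I$, these are ordinary accuracy requirements. A lower bound on $r_n$ applies to the penalty in any inequality of the form (2) over the same family.

**THEOREM 1:** Fix $p$ and $q$, with $p\ge9$ in the statements on $\mathcal H_k$. There are $c,C>0$, depending only on the dimensions, such that for every $\epsilon\in(0,1/10]$ and all sufficiently large $k$,

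$$c\,\frac{k}{\epsilon\log k}\le n_\epsilon(\mathcal D_k)\le C\,\frac{k}{\epsilon\log k},$$

$$c\,\frac k\epsilon\le n_\epsilon(\mathcal A_k)\le C\,\frac k\epsilon\log\frac1\epsilon,$$

$$c\,\frac{k\log k}{\epsilon}\le n_\epsilon(\mathcal H_k)\le C\,\frac{k\log k}{\epsilon}.$$

Moreover, for fixed $\gamma\in(0,1/2)$ and large $n$,

$$r_n(\mathcal D_k)\asymp\frac{k}{n\log n}\quad\text{for } n^{1/2+\gamma}\le k\le n\log^2n,$$

$$r_n(\mathcal H_k)\asymp\frac{k\log n}{n}\quad\text{for }\sqrt n\le k\le n/\log n.$$

The proof is completed in Section VII.

## III. Extrapolation and Concentration

**LEMMA 1:** For each integer $L\ge1$ there is a finite sum $\psi(\lambda)=\sum_jc_je^{-t_j\lambda}$, with $t_j\in[1/8,1/4]$ and $\sum_j|c_j|\le B:=e^{9L}$, such that

$$\psi(0)=1,\qquad 0\le\psi(\lambda)\le\min\Big\{1,\Big(\frac{40}{L\lambda}\Big)^5\Big\},\qquad \psi\ge0.3\text{ on }[0,1/L].$$

*Proof:* Let $T_L$ be the Chebyshev polynomial of degree $L$, and put

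$$\Phi(z)=\frac{1-T_L(2z-1)}{2L^2(1-z)},\qquad \psi(\lambda)=\big(z^L\Phi(z)\big)^5,\qquad z=e^{-\lambda/(40L)}.$$

The polynomial $\Phi$ has degree $L-1$, which gives the range of the $t_j$. The absolute coefficients of $T_L(2z-1)$ sum to $T_L(3)\le6^L$. Division by $1-z$ takes partial sums, so those of $\Phi$ also sum to at most $6^L$. Finally, $6^5<e^9$.

At $z=\cos^2\theta$ we have $\Phi=\sin^2(L\theta)/(L^2\sin^2\theta)$. Hence $\Phi(1)=1$ and $0\le\Phi\le\min\{1,1/(L^2(1-z))\}$ on $[0,1]$. The upper bound follows from $z/(1-z)\le40L/\lambda$.

By Markov's polynomial inequality, $z^L\Phi(z)$ is $8L^2$-Lipschitz on $[0,1]$. It is therefore at least $4/5$ when $\lambda\le1/L$. □

We write $\mathbb E_{\rm Po}$ for expectation when the number of observations is Poisson with mean $n$.

**LEMMA 2:** Let $F$ be a symmetric function of a finite sample that changes by at most $c$ when one observation is added. For a sample of size $n$, with probability at least $1-\delta$,

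$$|F-\mathbb E_{\rm Po}F|\le c\sqrt n\,\big(1+\sqrt{2\log(2/\delta)}\big).$$

*Proof:* The fixed-size and Poisson means differ by at most $c\,\mathbb E|{\rm Poi}(n)-n|\le c\sqrt n$. Apply McDiarmid's inequality [20] with differences $2c$. □

## IV. An Oracle Result for All Prunings

**THEOREM 2:** Fix $\mathcal T$ as in Definition 1, $\beta\in(0,1/2]$, $\gamma\in(0,1/2)$ and $n\ge2$. There is an estimate $\hat I_n$ such that, for every law under which $\mathcal T$ is $\beta$-balanced, with probability at least $1-\delta$,

$$\sup_{T\ll\mathcal T}\Big\{I(\pi_T)-\frac{C|T|}{n\log n}\Big\}-\Delta\le\hat I_n\le I+\Delta,\qquad \Delta=Cn^{-1/2+\gamma}\sqrt{\log(2/\delta)}.$$

The constant $C$ depends only on $\beta$ and $\gamma$.

Thus $\hat I_n-\Delta$ satisfies an inequality of the form (2). There is no restriction on the size or depth of $T$, or on the joint probabilities of its cells. Balance can also be arranged from the data, for any law.

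**COROLLARY 1:** Grow the two marginal trees by coordinatewise median splits on an independent pilot sample, of the largest size $2^J-1\le n$. Break ties by independent uniform marks, discard each median point, and split only cells holding at least $24\log n$ points. For every $P$, the conclusion of Theorem 2 holds for the resulting tree, with $\beta=1/4$ and probability at least $1-\delta-4n^{-2}$.

*Proof:* The marks do not change $I$. A cell holding $2l-1$ points is divided in a ${\rm Beta}(l,l)$ proportion. By Hoeffding's inequality, this falls outside $[1/4,3/4]$ with probability at most $2e^{-(2l-1)/8}\le2n^{-3}$. There are at most $2n$ splits. □

### A. The Estimate

Take $\psi$ from Lemma 1, and set

$$L=\lceil\gamma\log n/30\rceil,\qquad \tau=\frac{40}{nL},\qquad h=\lceil4\beta^{-1}\log n\rceil.$$

The function $\rho(s)=\sum_{j:t_j>s}c_j$ satisfies $|\rho|\le B$ and

$$\int_0^{1/4}\rho(s)e^{-s\lambda}\,ds=\frac{1-\psi(\lambda)}\lambda. \tag{4}$$

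For integers $N_0,N_1\ge0$, define

$$w(N_0,N_1)=\int_{[0,1/4]^3}\rho(s_0)\rho(s_1)\rho(s)\prod_{i=0}^1(1-s_i-s)^{N_i-2}\,ds_0\,ds_1\,ds.$$

Consider a node $t$ that splits $U$, and a number $u\in(0,1]$. Let $S_i$ count the observations in $U_i\times V$. Retain each observation in $U_i\times V^c$ independently with probability $u$, and let $O_i$ count those retained. Put $N_i=S_i+O_i$ and

$$\Omega=S_0(S_0-1)O_1(O_1-1)+S_1(S_1-1)O_0(O_0-1)-2S_0S_1O_0O_1.$$

With $\mathsf E_u$ denoting the average over the retention, define

$$\hat g_t=\frac1n\int_{n^{-2}}^1\mathsf E_u\big[\Omega\,w(N_0,N_1)\big]\frac{du}u,\qquad \hat I_n=\sum_{t\text{ internal},\ {\rm depth}(t)<h}\hat g_t. \tag{5}$$

### B. Proof of Theorem 2

**LEMMA 3:** $0\le g_t-\mathbb E_{\rm Po}\hat g_t\le\min\{g_t,\ \tau(7+3\log(1/\beta))\}$.

*Proof:* Put $y_i=u(a_i-\mu_i)$, $x_i=\mu_i+y_i$ and $x=x_0+x_1$. The function

$$u\mapsto\sum_i\mu_i\log\frac{\mu_i/\mu}{x_i/x}$$

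tends to $0$ as $u\to0$ and equals $g_t$ at $u=1$. Differentiating it gives

$$g_t=\int_0^1\Gamma(u)\frac{du}u,\qquad \Gamma(u)=\frac{\mu_0^2}{x_0}+\frac{\mu_1^2}{x_1}-\frac{\mu^2}x=\frac{(\mu_0y_1-\mu_1y_0)^2}{x_0x_1x}. \tag{6}$$

Under Poisson sampling, the $S_i$ and $O_i$ are independent Poisson variables with means $n\mu_i$ and $ny_i$. For $S\sim{\rm Poi}(\lambda)$,

$$\mathbb E\big[S(S-1)\cdots(S-j+1)(1-s)^{S-j}\big]=\lambda^je^{-s\lambda}.$$

Each term of $\Omega$ has degree two on each side of the split. Hence (4) yields

$$\tfrac1n\,\mathbb E_{\rm Po}\mathsf E_u[\Omega w]=\Gamma(u)\,(1-\psi(nx_0))(1-\psi(nx_1))(1-\psi(nx)). \tag{7}$$

This lies in $[0,\Gamma(u)]$, so $0\le\mathbb E_{\rm Po}\hat g_t\le g_t$.

Let $m=\min(x_0,x_1)$. Balance gives $m\ge\beta ua$. Also,

$$\Gamma(u)=\frac{x_0x_1}x\Big(\frac{y_0}{x_0}-\frac{y_1}{x_1}\Big)^2\le\min(m,ua).$$

The part of (6) below $u=n^{-2}$ is therefore at most $n^{-2}\le\tau$. By Lemma 1, (7) falls short of $\Gamma(u)$ by at most

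$$3\min(m,ua)\min(1,\tau^2/m^2)\le3\min\Big\{ua,\ \tau,\ \frac{\tau^2}{\beta ua}\Big\}.$$

The integral of this bound against $du/u$ over $(0,\infty)$ is $3\tau(2+\log(1/\beta))$. □

**LEMMA 4:** Adding one observation changes $\hat I_n$ by at most $CB^3h\log n/n$.

*Proof:* Put $D=(N_0+1)(N_1+1)(N_0+N_1+1)$. Since $(1-s)^{N-2}\le4e^{-sN}$ for $s\le1/2$, we have $|w|\le CB^3/D$. Raising $N_0$ by one changes the integrand of $w$ by $-(s_0+s)$ times itself. Thus $w$ changes by at most $CB^3/(D(N_0+1))$.

Let $\Sigma=S_0O_1+S_1O_0\le N_0N_1$. Then

$$|\Omega|\le\Sigma^2\le N_0N_1(S_0N_1+S_1N_0).$$

Raising $S_0$ by one changes $\Omega$ by at most $2O_1\Sigma$. Raising $O_0$ by one changes it by at most $2S_1\Sigma$. The corresponding changes in $\Omega w$ are therefore at most

$$CB^3\qquad\text{and}\qquad CB^3\Big(\frac{S_0}{N_0+1}+\frac{S_1}{N_1+1}\Big). \tag{8}$$

The same bounds hold for $S_1$ and $O_1$.

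The new observation raises a count $S_i$ at no more than $h$ nodes. It can raise a count $O_i$ at many more, but only with probability $u$ at each.

Fix a marginal cell $U$ containing its $X$-value, and let $M_i$ count the old observations with $X\in U_i$. At any node splitting $U$, the count $N_i$ stochastically dominates ${\rm Bin}(M_i,u)$. Consequently

$$u\,\mathsf E_u\frac{S_i}{N_i+1}\le\frac{S_i}{M_i+1}.$$

Distinct nodes that split the same $U$ have disjoint cells, so their counts $S_i$ sum to at most $M_i$. By (8), their total change is at most $CB^3$.

There are at most $h$ such cells $U$, and likewise for $V$. Integration against $du/u$ contributes the factor $2\log n$. □

*Proof of Theorem 2:* By (3) and Lemma 3, $\mathbb E_{\rm Po}\hat I_n\le I$.

At a node of depth at least $h$, we have $\mu^2\le P_X(U)P_Y(V)\le(1-\beta)^h\le n^{-4}$. Its gain is thus at most $\mu\log(1/\beta)\le\tau\log(1/\beta)$.

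Now fix $T\ll\mathcal T$. The terms of (5) that are not internal nodes of $T$ have non-negative means. Hence

$$\mathbb E_{\rm Po}\hat I_n\ge I(\pi_T)-|T|\,\tau\,(7+3\log(1/\beta)).$$

Since $B^3\le e^{27}n^{0.9\gamma}$, Lemmas 2 and 4 complete the proof. □

## V. Arbitrary Thresholds

With free thresholds, a tree with $4j+1$ leaves can isolate $j$ observations. Its empirical MI is then at least $j(\log n-1)/n$, even for independent continuous variables. Maximizing the empirical MI therefore requires a penalty of order $k\log n/n$. The next result removes the logarithm from the sample size.

**THEOREM 3:** Let $p=q=1$, $n\ge2$ and $\epsilon\in(0,1/20]$. There is an estimate $\hat I$, based on the ranks of $2n$ observations, with the following property. For every law and every partition $\pi$ into $k$ rectangles, with probability at least $0.7$,

$$(1-16\epsilon)I(\pi)-\Delta\le\hat I\le I+\Delta,\qquad \Delta=C\Big[\epsilon+\Big(\frac kn+\frac1{\log n}\Big)\log\frac1\epsilon\Big].$$

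The estimate does not depend on $k$, and $C$ is absolute.

### A. A Weighted Runs Statistic

Take $L=\lceil\log n/100\rceil$ in Lemma 1. With $Z=\int_0^\infty v^2\psi(v)\,dv$, define

$$K(\lambda)=\frac1Z\int_0^\infty(v-|\lambda|)_+\psi(v)\,dv,\qquad \kappa(N)=\frac1Z\sum_j\frac{c_j}{t_j^2}(1-t_j)^N.$$

The kernel $K$ is a probability density. It is positive definite, being a mixture of triangular kernels. Lemma 1 gives $Z\ge0.1L^{-3}$, and hence

$$\int|\lambda|K(\lambda)\,d\lambda\le C/L,\qquad |\kappa(N)|\le CL^3B(7/8)^N.$$

Also, $\mathbb E\,\kappa({\rm Poi}(\lambda))=K(\lambda)$. For a finite binary word $\omega$, put

$$G(\omega)=\sum_i\omega_i-2\sum_{i<j}\omega_i\omega_j\,\kappa(j-i-1).$$

An inserted symbol lies between at most $N+1$ pairs that had $N$ symbols between them. An insertion therefore changes $G$ by at most $CL^3B$.

**LEMMA 5:** Take a unit-rate Poisson process on a bounded interval. Mark a point at $s$ independently by $1$ with probability $\eta(s)$, and by $0$ otherwise. Let $\omega$ list the marks in order. If $\bar\eta$ is the average of $\eta$ on the members of an interval partition $\mathcal J$, then

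$$\int\eta(1-\eta)\le\mathbb EG(\omega)\le\int\bar\eta(1-\bar\eta)+C|\mathcal J|/L.$$

*Proof:* Extend both functions by zero. The Mecke formula for pairs of Poisson points gives $\mathbb EG=\int\eta-\langle\eta,K*\eta\rangle$. Convolution with $K$ is a contraction in $L_2$, which proves the first inequality. By positive definiteness,

$$\langle\eta,K*\eta\rangle\ge2\langle\eta,K*\bar\eta\rangle-\langle\bar\eta,K*\bar\eta\rangle\ge\|\bar\eta\|_2^2-2\|K*\bar\eta-\bar\eta\|_1.$$

The total variation of $\bar\eta$ is at most $|\mathcal J|+1$, so the last norm is at most $C|\mathcal J|/L$. □

### B. Proof of Theorem 3

Break ties in each variable by independent uniform marks. This preserves $I$ and $I(\pi)$. Since only ranks will be used, we may assume that both marginals are uniform on $[0,1]$.

*The estimate.* Choose $R=2^h\in(n/2,n]$. The $X$-values of $R-1$ pilot observations cut $[0,1]$ into $R$ columns. Let $\bar X$ be the column of $X$. Make the columns the leaves of a complete binary tree, and call its $R-1$ internal nodes *strips*.

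Use $n$ further observations as follows. For a strip $U$, one of its two children $U_i$, and $s\in(0,1]$, retain all observations with $X\in U_i$. Retain those in the other child with probability $s$. Sort the retained observations by $Y$, and let $\omega$ record their membership in $U_i$. Let $\omega^*$ be a uniform rearrangement of $\omega$. Define

$$\hat I=\frac1n\sum_U\sum_{i=0}^1\int_\epsilon^1\mathsf E\big[G(\omega^*)-G(\omega)\big]\frac{ds}s,$$

where $\mathsf E$ averages over retention and rearrangement.

Adding an observation changes $\hat I$ by at most $ChL^3B\log(1/\epsilon)/n$. By Lemma 2, conditionally on the pilot and with probability at least $0.9$,

$$|\hat I-\mathbb E_{\rm Po}\hat I|\le Cn^{-1/3}\log(1/\epsilon). \tag{9}$$

*Its mean.* For an interval partition $\mathcal J$ of the $Y$-axis, let $\theta$ be the conditional probability of $X\in U_i$, given $X\in U$ and the interval containing $Y$. Let $\theta_0=P_X(U_i)/P_X(U)$. Put $D_s(\theta)=s+(1-s)\theta$ and $f_s(\theta)=\theta(1-\theta)/D_s(\theta)$, and define

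$$\begin{aligned}e_{U,i,s}(\mathcal J)&=P_X(U)\,\mathbb E[f_s(\theta_0)-f_s(\theta)\mid X\in U]\\&=P_X(U)\,\mathbb E\Big[\frac{s(\theta-\theta_0)^2}{D_s(\theta_0)^2D_s(\theta)}\,\Big|\,X\in U\Big].\end{aligned} \tag{10}$$

The second form holds because, for $s<1$, $f_s$ is an affine function minus $s/((1-s)^2D_s)$.

Since $\int_0^1f_s(\theta)\,ds=-\theta\log\theta$, the quantity

$$I_U(\mathcal J)=\sum_i\int_0^1e_{U,i,s}(\mathcal J)\,ds$$

is $P_X(U)$ times the conditional MI between the child containing $X$ and the interval containing $Y$. We write $\mathcal B$ in place of $\mathcal J$ when conditioning on $Y$ itself. The chain rule gives $\sum_UI_U(\mathcal B)=I(\bar X;Y)\le I$.

Rescale the $Y$-axis so that the retained Poisson process has unit rate. The integral $\int\bar\eta(1-\bar\eta)$ in Lemma 5 becomes $nsP_X(U)\mathbb E[f_s(\theta)\mid X\in U]$. The word $\omega^*$ corresponds to a constant $\eta$. Thus

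$$ns\,e_{U,i,s}(\mathcal J)-\frac{C|\mathcal J|}L\le\mathbb E_{\rm Po}\mathsf E[G(\omega^*)-G(\omega)]\le ns\,e_{U,i,s}(\mathcal B)+\frac CL. \tag{11}$$

The right side gives $\mathbb E_{\rm Po}\hat I\le I+C\log(1/\epsilon)/\log n$.

*The omitted range $s<\epsilon$.* Call $U$ balanced if $\theta_0\in[1/4,3/4]$. Since $D_s(\theta)\ge\max(s,\theta)$, (10) and Pinsker's inequality give $\sum_ie_{U,i,s}(\mathcal J)\le16I_U(\mathcal J)$ for a balanced strip. For any strip, $\sum_ie_{U,i,s}(\mathcal J)\le P_X(U)$.

Let $W$ be the sum of $P_X(U)$ over the unbalanced strips. For any choice of partitions $\mathcal J_U$, (11) gives

$$\mathbb E_{\rm Po}\hat I\ge(1-16\epsilon)\sum_UI_U(\mathcal J_U)-\epsilon W-\frac{C\log(1/\epsilon)}{nL}\sum_U|\mathcal J_U|. \tag{12}$$

A strip of $2^j$ columns is split in a ${\rm Beta}(2^{j-1},2^{j-1})$ proportion, independently of its width. By Chebyshev's inequality it is unbalanced with probability at most $4\cdot2^{-j}$. Hence $\mathbb EW\le4$.

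*Comparison with $\pi$.* Call $A\in\pi$ *partial* for $U$ if $A_1$ meets $U$ without containing it. Let $\mathcal J_U$ be generated by the endpoints of $A_2$ for these rectangles. Each rectangle is partial for at most two strips per level, so

$$\sum_U|\mathcal J_U|\le R+4kh. \tag{13}$$

Let $A_1^+$ be the union of the columns that meet $A_1$. Let $\tilde P$ be the mixture of the uniform laws on $A_1^+\times A_2$, with weights $P(A)$, and let $\tilde f$ be its density.

Under $\tilde P$, the conditional law of $\bar X$ given $X\in U$ and $Y=y$ depends on $y$ only through its interval in $\mathcal J_U$, wherever it is defined. Indeed, on such an interval there are two possibilities. Either the same partial rectangles cover $U$ throughout, or at every height a single rectangle covers $U$. In the latter case the conditional law of $X$ is uniform on $U$.

Apply Gibbs' inequality at each strip, and then the chain rule. This gives

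$$\begin{aligned}\sum_UI_U(\mathcal J_U)&\ge\mathbb E_P\log\frac{\tilde f(X,Y)}{\tilde f_Y(Y)}\ge\sum_AP(A)\log\frac{P(A)}{P_X(A_1^+)P_Y(A_2)}\\&\ge I(\pi)-\sum_AP_X(A_1^+\setminus A_1).\end{aligned} \tag{14}$$

The second step uses $\mathbb E\log\tilde f_Y(Y)\le0$. The third uses $P(A)\le P_X(A_1)$.

The last sum in (14) has mean at most $2k/R$ over the pilot. By Markov's inequality, with probability at least $0.8$ it is at most $20k/R$ and $W\le40$. Since $h\le CL$, combining (9) and (12)–(14) proves the theorem. □

## VI. Arbitrary Halfspaces

For the largest family we use penalized empirical information maximization, as in [1]. The penalty is now linear in the size of the tree, and observations may be deleted at a cost.

For $S\subset\{1,\dots,n\}$, let $\hat I_S(\pi)$ be (1) evaluated at the empirical law of the observations in $S$. Define

$$F=\max_{S,T}\Big\{|S|\,\hat I_S(\pi_T)-(d+6)|T|\log(n+1)-(n-|S|)\log n\Big\},$$

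where $T$ ranges over all halfspace trees.

**THEOREM 4:** For every law and $n\ge2$, with probability at least $1-\delta$,

$$\sup_T\Big\{I(\pi_T)-\frac{Cd\,|T|\log n}n\Big\}-\Delta\le\frac Fn\le I+\Delta,\qquad \Delta=C\log n\sqrt{\frac{\log(2/\delta)}n}.$$

The supremum includes every tree that the scheme of [1] can produce.

*Proof:* Fix $S$ with $|S|=m\ge1$ and a partition into $k$ product cells. Let $\alpha_A$ count the $X$-values in $A_1$, and $\beta_A$ the $Y$-values in $A_2$. Pair the $X$-values and $Y$-values by a uniform permutation, and consider the probability of obtaining given cell counts $(n_A)$.

Let $N_X$ be the number of ways to label each $X_i$ by a cell $A$ with $X_i\in A_1$, using label $A$ exactly $n_A$ times. By the arithmetic–geometric mean inequality,

$$N_X\prod_A\Big(\frac{n_A}{\alpha_A}\Big)^{n_A}\le\prod_{i\in S}\ \sum_{A:X_i\in A_1}\frac{n_A}{\alpha_A}\le1.$$

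The analogous bound holds for $N_Y$. The method of types [21] gives $\prod_An_A!/m!\le(m+1)^k\prod_A(n_A/m)^{n_A}$. The probability in question is therefore at most

$$N_XN_Y\frac{\prod_An_A!}{m!}\le(m+1)^ke^{-m\hat I_S(\pi)}.$$

Summing over the counts gives $\mathbb Ee^{m\hat I_S(\pi)}\le(m+1)^{2k}$.

By Sauer's lemma [20], trees with $k$ leaves act on the observed $X$-values and $Y$-values in at most $(8(n+1)^d)^k$ ways. This collection does not depend on the pairing. Summing over trees and over $S$, we obtain $\mathbb Ee^F\le(1+1/n)^n\le e$ under $P_X\times P_Y$. The Donsker–Varadhan inequality then gives

$$\mathbb E_PF\le nI+1.$$

For the lower bound, take $S=\{1,\dots,n\}$. Jensen's inequality gives $\mathbb E[\frac{n_A}n\log\frac{n_A}n]\ge P(A)\log P(A)$. It also gives

$$\mathbb E\Big[\frac{n_A}n\log\frac{\alpha_A}n\Big]=P(A)\,\mathbb E\log\frac{1+{\rm Bin}(n-1,P_X(A_1))}n\le P(A)\log P_X(A_1)+\frac1n,$$

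and likewise for $\beta_A$. Hence, for every $T$,

$$\mathbb E_PF\ge nI(\pi_T)-2|T|-(d+6)|T|\log(n+1).$$

Finally, write

$$m\hat I_S=\sum_An_A\log n_A+m\log m-\sum_An_A\log(\alpha_A\beta_A).$$

Deleting an observation lowers this by at most $2\log(en)$. An altered observation can always be deleted from the maximizing $S$, so $F$ has differences at most $3\log(en)$. McDiarmid's inequality finishes the proof. □

## VII. Lower Bounds

Call two random laws *indistinguishable* if the resulting mixture distributions of $n$ observations are at total variation distance $o(1)$ as $n\to\infty$.

**THEOREM 5:** Let $n^{-3/5}\le m\le1/4$. There are indistinguishable random laws $P_0,P_1$ on $[0,1]^p\times[0,1]^q$ for which the following hold with probability tending to one.

- Both have marginal densities in $[1/2,2]$.
- Under $P_0$, $I\le0.38\,m\log n$.
- Under $P_1$, $I_{\mathcal D_k}\ge0.49\,m\log n$ for $k\ge Cmn\log^2n$.
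- Under $P_1$, if $p=q=1$, $I_{\mathcal A_k}\ge0.49\,m\log n$ for $k\ge Cmn\log n$.

(See Appendix I.)

**THEOREM 6:** Let $p\ge9$, $J\to\infty$ and $J\le16n/\log n$. There is a random law, indistinguishable from a fixed product law, under which $I_{\mathcal H_{4J+2}}=I\ge J\log n/(40n)$ with probability tending to one.

(See Appendix II.)

### A. Proof of Theorem 1

The upper bounds follow from Theorems 2 and 4 with $\delta=1/3$, and from Theorem 3 with a small constant multiple of $\epsilon$. For $r_n(\mathcal D_k)$, use Theorem 2 with $\gamma/2$.

For the lower bounds, suppose that two indistinguishable random laws satisfy $I\le\ell_0$ and $I_{\mathcal G}\ge\ell_1$, respectively, with probability tending to one. Then, for large $n$,

$$r_n(\mathcal G)\ge\tfrac12(\ell_1-\ell_0),\qquad\text{and}\qquad n_\epsilon(\mathcal G)>n\ \text{ if }\ (1-\epsilon)\ell_1-\ell_0>2\epsilon.$$

Otherwise, thresholding the estimate would distinguish them with both error probabilities at most $1/3+o(1)$.

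For the three bounds on $n_\epsilon$, take $m=100\epsilon/\log n$ in Theorem 5 and $J=\lfloor100\epsilon n/\log n\rfloor$ in Theorem 6. For the two bounds on $r_n$, take $m=ck/(n\log^2n)$ and $J=\lfloor(k-2)/4\rfloor$. □

## VIII. Concluding Comments

Theorem 2 adapts to the unknown best tree without a logarithmic loss. Suppose that $I-I_{\mathcal D_k}=O(k^{-\alpha})$ for an admissible law and some $\alpha\in(0,1)$. Then the error of (5) is $O_P((n\log n)^{-\alpha/(1+\alpha)})$ whenever $\gamma<1/2-\alpha/(1+\alpha)$. At $\alpha=s/d$ this is the rate obtained in [10] for known smoothness $s$. Here it needs neither knowledge of $\alpha$ nor spatially uniform regularity.

Only nodes holding at least two observations contribute to (5), and there are at most $nh$ of them. The estimate of Theorem 3 also involves no search over trees. No efficient algorithm is claimed for Theorem 4, and the constants have not been optimized.

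Three questions remain open.

- For free axis-parallel splits with $d\ge3$, Theorems 4 and 5 place the sample complexity only between $k$ and $k\log k$.
- For $\mathcal A_k$ with purely additive error and $n/\log n\le k\le n$, we have $ck/n\le r_n(\mathcal A_k)\le C(k/n)\log\log n$. The upper bound is Theorem 3 with $\epsilon=\log^{-2}n$, together with $I(\pi)\le\log k$. We do not know whether the last factor is needed.
- We do not know whether the penalty of Theorem 2 remains attainable for a fixed tree without marginal balance.

## Appendix I. Proof of Theorem 5

Under $P_1$, a mass of about $m$ lies in small bumps. Under $P_0$, half of that mass is spread uniformly instead.

*Two moment-matched measures.* Put $L=\lceil30\log n\rceil$, $\lambda=\log n/n$ and $\tau_0=\lambda/(4L^2)$. For $i=0,1$, let $\nu_i$ give mass

$$\frac{\sin^2(L\theta/2)}{2L^2\sin^2(\theta/2)}\quad\text{to the point}\quad\lambda\sin^2(\theta/2),\qquad \theta=\frac{(2l+i)\pi}{2L},\quad 0\le l<2L.$$

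An average over $2L$ equally spaced angles integrates trigonometric polynomials of degree below $2L$ exactly. The Fejér kernel has degree $L-1$ and mean one. Hence $\nu_0$ and $\nu_1$ are probability measures with equal moments up to order $L$.

Moreover, $\nu_0\{0\}=1/2$ and $\nu_1\{0\}=0$, and all their other atoms lie in $[\tau_0,\lambda]$.

*The laws.* Take $R=2^j\in[n^{3/4},2n^{3/4})$, and consider the $R\times R$ grid at depth $2j$ of the dyadic tree. Draw a Poisson process of weights $v>0$ with intensity $m\,\nu_i(dv)/v$. Spread each weight uniformly over an independent, uniformly chosen grid cell.

Add $b_i$ times Lebesgue measure, where $b_0=1-m/2$ and $b_1=1-m$. Call the resulting measure $M_i$, and normalize it to obtain $P_i$.

The sum $s$ of the weights has mean $1-b_i$ and variance at most $m\lambda=o(m^2)$. With probability tending to one, therefore, $s=(1+o(1))(1-b_i)$, the total mass of $M_i$ is $1+o(1)$, and there are at most $2m/\tau_0$ weights.

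If $s'$ is the total weight in one row or column, then

$$\log\mathbb Ee^{s'/\lambda}\le\frac{(e-1)m}{R\lambda}\le\frac{0.43}{R\lambda}.$$

By Chernoff's bound, with probability tending to one every row and column has $s'\le1/(2R)$. This gives the bounds on the marginal densities. The estimates of information below are made on these events.

*Indistinguishability.* Sample a Poisson process with intensity $2nM_i$. After averaging over $M_i$, it is a Poisson collection of clusters, each consisting of independent uniform points in one uniformly chosen cell. Clusters of size $l\ge1$ have intensity

$$\Lambda_i(l)=2nm\int\frac{e^{-2nv}(2nv)^{l-1}}{l!}\,\nu_i(dv)+2n(1-m)\mathbf 1\{l=1\}.$$

The atom of $\nu_0$ at zero accounts for its additional background. Expanding in powers of $v$, all terms of degree at most $L$ cancel in the difference. Hence

$$\sum_l|\Lambda_0(l)-\Lambda_1(l)|\le2n\sum_{r>L}\frac{(4\log n)^r}{r!}\le2n\sum_{r>L}e^{-r}=o(1).$$

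This bounds the total variation distance between the two point processes. Both have at least $n$ points with probability tending to one, since $M_i$ has mass at least $3/4$. Choosing $n$ of the points at random gives a sample from $P_i$.

*Information under $P_0$.* The density of $P_0$ is at most $1$ on cells without a weight, and at most $R$ on the others. The latter have total volume at most $s/(\tau_0R^2)=o(s)$, and so have probability $(1+o(1))m/2$. Thus

$$I\le D(P_0\,\|\,{\rm Leb})\le(1+o(1))\frac m2\log R=\Big(\frac38+o(1)\Big)m\log n.$$

*Information under $P_1$.* Let $\pi$ be any partition into product cells that isolates the cells with a weight. Their total probability is $\sigma=(1+o(1))m$. On each, the ratio in (1) is at least $cR^2\tau_0=n^{1/2-o(1)}$.

By the log-sum inequality, the other cells contribute at least $(1-\sigma)\log(1-\sigma)\ge-\sigma$. Therefore $I(\pi)\ge(1/2-o(1))m\log n$.

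A pruning of the dyadic tree isolates these cells with at most $2j$ splits each. Free thresholds need at most four each: first isolate the occupied columns, and then the cells within them. Since $2m/\tau_0\le Cmn\log n$, both claims follow. □

## Appendix II. Proof of Theorem 6

We hide the dependence in thin random slabs. The extra logarithm is related to the one in the VC dimension of unions of halfspaces [22].

*The law.* Let $v=(w,z)$ be uniform on $[0,1]^2\times[0,1]$. Let $X\in\mathbb R^9$ list the monomials of degree one and two in $v$. Let $Y\in\{-1,1\}$ have conditional mean $\eta(v)$. Any further coordinates are constant. The choice $\eta=0$ gives the product law.

Put $\delta=\log n/(4n)$ and $\chi(s)={\rm sign}(s)\mathbf 1\{|s|\le\delta\}$. Define a random function

$$f(v)=\chi(\ell(v)),\qquad \ell(v)=z-\langle\theta,w\rangle-b.$$

Here $b$ is uniform on $[-3,4]$, $\theta_1$ and $\theta_2$ have density $(1-|t|)_+$, and all three are independent.

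Take independent copies $f_1,\dots,f_J$ and independent uniform signs $\xi_1,\dots,\xi_J$. Set

$$\eta_0=0,\qquad \eta_j=\eta_{j-1}+\xi_jf_j\mathbf 1\{\eta_{j-1}=0\},\qquad \eta=\eta_J.$$

*Its information.* The sets $\{\ell^2\le\delta^2\}$ and $\{\ell\ge0\}$ are halfspaces in $X$. Remove the slabs in order and halve each, and then split every cell on $Y$. This gives a tree with $4J+2$ leaves and $I(\pi_T)=I$.

Each slab has volume at most $2\delta$, and covers a given point with probability $2\delta/7$. The volume $V$ of their union thus has mean at least $1-e^{-2J\delta/7}\ge J\delta/6$, as $J\delta\le4$. Its variance is at most $4J\delta^2$, by the Efron–Stein inequality. Also, $\mathbb E(\int\eta)^2\le4J\delta^2$. With probability tending to one,

$$I=H(Y)-H(Y\mid X)\ge\Big(V-\big({\textstyle\int}\eta\big)^2\Big)\log2\ge\frac{J\delta}{10}=\frac{J\log n}{40n}.$$

*Indistinguishability.* Let $H(v,v')=\mathbb Ef(v)f(v')$ and $\sigma=\|w-w'\|_\infty$. Averaging over $b$ gives

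$$H(v,v')=\tfrac17\,\mathbb E\,\varrho(z-z'-\langle\theta,w-w'\rangle),\qquad \varrho(s)=\int\chi(t)\chi(t-s)\,dt.$$

The function $\varrho$ is bounded by $2\delta$, is supported in $[-2\delta,2\delta]$, and has integral zero. The variable $\langle\theta,w-w'\rangle$ is bounded by $2\sigma$ and has a $\sigma^{-2}$-Lipschitz density. Therefore $|H|\le C\delta\min(1,\delta^2/\sigma^2)$, and $H=0$ unless $|z-z'|\le2(\sigma+\delta)$. It follows that

$$\iint H^2\le C\delta^2\int_0^1\min(1,\delta^4/\sigma^4)\,(\sigma+\delta)\,\sigma\,d\sigma\le C\delta^5. \tag{15}$$

Condition on $\eta_{j-1}$, and put $E=\{\eta_{j-1}=0\}$. Adding the next slab multiplies the density of an observation by $1+y\xi_jf_j\mathbf 1_E$.

For independent copies $f,f'$, let $\zeta=\int_Eff'$. Then $|\zeta|\le2\delta$ and $\mathbb E\zeta^2=\iint_{E\times E}H^2$. By (15), the $\chi^2$-divergence of the new mixture of $n$ observations from the previous law is

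$$\mathbb E(1+\xi\xi'\zeta)^n-1\le\mathbb E\cosh(n\zeta)-1\le n^2e^{2n\delta}\,\mathbb E\zeta^2\le Cn^{-5/2}\log^5n.$$

Each slab thus changes the mixture distribution by at most $Cn^{-5/4}\log^{5/2}n$ in total variation. The sum over the $J\le16n/\log n$ slabs tends to zero. □
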